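# Near-Linear Ensemble Size Makes Probit BART Tractable

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian additive regression trees (BART) perform classification through a probit link. The standard sampler alternates between latent Gaussian responses and local changes to individual trees, and no polynomial bound on its convergence time has been available. We determine the exponent of the ensemble size at which it becomes efficient on every dataset. With $n$ observations, $d$ covariates, and trees of bounded depth, the relaxation time is polynomial once the number of trees $m$ exceeds a constant multiple of $n\log^2(2nd)$. Approximate posterior sampling is NP-hard for $m$ of order $n/\log n$, even with trees of depth one. Without a depth bound, the relaxation time is polynomial for $m\ge Cn^2$, and the exponent $2$ cannot be lowered. The upper bounds also cover ordinal and censored responses. They rest on a Brascamp–Lieb inequality for the discrete posterior over forests, which also shows that a near-linear number of bounded-depth trees makes the prior predictive density almost log-concave on a large ball.

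## 1 Introduction

BART models an unknown function as a sum of many small decision trees (Chipman et al., 2010). Its predictions and credible intervals are computed by a Markov chain, so they describe the posterior only if that chain converges. Samplers for a single tree can converge exponentially slowly, whereas simulations show better behavior as trees are added (Ronen et al., 2022; Tan et al., 2026). How many trees guarantee polynomial-time convergence, whatever the data?

We study this question for classification. Each label is the sign of an unobserved Gaussian response, and the sampler imputes these responses before updating the trees. Fast mixing for every fixed response vector would not settle the question. The imputed responses favor the forest that generated them, and that forest in turn reproduces similar responses. A proof must exclude barriers created by this feedback.

We show that a near-linear number of trees suffices. For bounded depth and $m\ge Cn\log^2(2nd)$, the relaxation time is polynomial for all covariates and labels (Theorem 1). The result concerns the sampler with its usual cyclic scan and with leaf values kept in the state. It is not a small perturbation of the Gaussian-process limit: one tree can change the log marginal likelihood by an amount of order $n^2/m$, which is large in this regime. Instead, we prove that the prior predictive density of the latent responses is almost log-concave (Theorem 3). Observed labels restrict this density to a convex set.

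This ensemble size is optimal up to logarithmic factors, because sampling with $cn/\log n$ trees of depth one is NP-hard (Theorem 4). Removing the depth bound changes the answer. The sampler then has polynomial relaxation time when $m\ge Cn^2$ (Theorem 2), and it can need superpolynomial time at every exponent strictly between $1$ and $2$ (Theorem 5).

**Related Work.** Existing analyses concern Gaussian regression. Ronen et al. (2022) prove an exponential lower bound for one tree. Kim and Ročková (2023) give upper and lower bounds for one dyadic tree with one covariate. The closest work is Tan et al. (2026), who analyze a modified ensemble sampler that scans randomly and integrates out all leaf values. Their Theorem 7.1 gives a mixing time bounded in $n$ for additive regression functions on a fixed grid, provided that $m$ is at least twice the number of tree structures. They identify the sampler modifications, additivity, and discrete covariates as limitations. Our results remove these three restrictions and allow latent responses. With continuous covariates and depth at most $D$, the number of tree structures can be of order $(nd)^{2^D-1}$, while our requirement is logarithmic in $d$. On a fixed grid their requirement does not grow with $n$, so neither result contains the other. Large ensembles are also studied by Petrillo (2024) and McCartan and Huang (2026).

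For linear probit regression, Lee and Zhang (2024) and Ascolani and Zanella (2025) bound the mixing time of the augmentation scheme of Albert and Chib (1993). That posterior is log-concave, whereas ours is a mixture over exponentially many forests. Log-concave marginals of auxiliary variables are used for other multimodal posteriors by Montanari and Wu (2024) and McDonald and Barron (2024).

Our proof uses the discrete Bochner method (Boudou et al., 2006; Kondratiev et al., 2013), with recent developments in Boban et al. (2026) and Chen and Liu (2026). To bound the curvature of a marginal, Tiwary et al. (2026) keep the likelihood Hessian in the Brascamp–Lieb inequality and complete a square. Proposition A.6 carries out a discrete version of this calculation. They also transfer inequalities from a clipped posterior; we clip a dual variable, which preserves convexity. Our removal of the clipping uses greedy moves similar to those of Yang et al. (2016).

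## 2 Setup and Preliminaries

### 2.1 Model and posterior

Fix covariates $X_1,\dots,X_n\in\mathbb R^d$, with $n\ge2$. A splitting rule consists of a variable and a midpoint between two consecutive observed values of that variable. It is *available* at a node if both children receive observations.

The tree prior $p$ is that of Chipman et al. (2010), with a maximal depth $D\in\{1,2,\dots,\infty\}$. A node at depth $t<D$ with an available rule splits with probability $\alpha(1+t)^{-\beta}$. Its variable and then its cutpoint are uniform among the available choices. The set $\mathcal T$ of trees is finite, and each tree has at most $L=\min\{2^D,n\}$ leaves.

Let $\Phi_T$ be $\tau/\sqrt m$ times the matrix whose columns are the leaf indicators of $T$ on the observations. Then
$$K_T=\Phi_T\Phi_T^\top,\qquad \operatorname{tr}K_T=\varepsilon:=\tau^2n/m .$$
A forest $x=(T_1,\dots,T_m)$ has independent trees and standard Gaussian leaf vectors $a_j$, with law denoted by $\gamma$. Its fitted values are $F=\sum_j\Phi_{T_j}a_j$.

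The latent response is $b\sim N(F,I_n)$. We observe that $b$ lies in $\Omega=\prod_iI_i$, where each $I_i$ is a closed interval, possibly unbounded or a single point. The posterior is
$$\Pi(x,da,db)\propto\prod_{j=1}^m p(T_j)\gamma(da_j)\;e^{-|b-F|^2/2}\,\mathbf 1_\Omega(b)\,db,\tag{1}$$
where $db$ is Lebesgue measure on the affine hull of $\Omega$. We write $\pi$ for the marginal law of $x$.

**Remark 2.1.** Probit classification with labels $y_i\in\{\pm1\}$ has $I_i=y_i[0,\infty)$. Other intervals give ordinal responses with fixed thresholds, and exact or censored responses with known noise variance.

### 2.2 Sampler and relaxation time

A sweep applies kernels $P_0,P_1,\dots,P_m$ in order. The kernel $P_0$ redraws $b$ given $(x,a)$. For $j\ge1$, the kernel $P_j$ conditions on $b$ and on the other trees and their leaf values. It makes a Metropolis–Hastings move on $T_j$, using a proposal $Q$ with $a_j$ integrated out, and then redraws $a_j$. Each $P_j$ is reversible for $\Pi$.

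**Definition 2.1 (Relaxation time).** Let $\|P\|$ be the norm of $P=P_0P_1\cdots P_m$ on the mean-zero functions in $L^2(\Pi)$. Set $t_{\rm rel}=(1-\|P\|)^{-1}$.

**Remark 2.2.** Starting from $\Pi(\cdot\mid x_0)$, the total variation error after $t$ sweeps is at most $\pi(x_0)^{-1/2}e^{-t/t_{\rm rel}}$. For probit data and the forest $x_0$ with no splits, Jensen's inequality gives $\pi(x_0)\ge(1-\alpha)^m2^{-n}e^{-\tau^2n/2}$. Error $\delta$ is therefore reached in $O(t_{\rm rel}(m+n+\log(1/\delta)))$ sweeps.

### 2.3 Assumptions

**Assumption 1 (Prior).** The parameters $\alpha\in(0,1)$, $\beta>1$, and $\tau>0$ are fixed.

**Assumption 2 (Observations).** For a fixed $R$, $\operatorname{dist}(0,\Omega)\le R\sqrt n$.

**Assumption 3 (Proposal).** The proposal $Q$ is a Markov kernel on $\mathcal T$. With probability at least $c_0>0$ each, it holds, grows a uniformly chosen splittable leaf with a rule from the prior, or prunes a uniformly chosen pair of sibling leaves. An impossible move is replaced by holding. No move increases depth by more than one.

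**Remark 2.3.** Every probit dataset satisfies Assumption 2 with $R=0$. Assumption 3 allows the usual change and swap moves. The holding probability is our only alteration of the standard proposal.

Throughout, the positive constants $C,c$ depend only on $\alpha,\beta,\tau,R,c_0$ and may change between occurrences.

## 3 Polynomial relaxation on every dataset

**Theorem 1 (Bounded depth).** Under Assumptions 1–3, there is $C$ such that
$$m\ge CnL^2\log^2(2nd)\quad\Longrightarrow\quad t_{\rm rel}\le(2ndm)^{CL}.$$
For fixed $D$, this bound is polynomial in $n,d,m$.

**Theorem 2 (Unrestricted depth).** Under Assumptions 1–3, there is $C$ such that, for every $d$ and every $D\le\infty$,
$$m\ge Cn^2\quad\Longrightarrow\quad t_{\rm rel}\le Cnm^3\log^2m .$$

**Theorem 3 (Log-concavity of the prior predictive).** Let $\varrho$ be the prior density of the latent response $b$. Under the hypotheses of Theorem 1, there is a convex function $U$ on $\{|b|\le\sqrt m\}$ such that, on this ball,
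$$(1-1/m)\,e^{-U(b)}\le\varrho(b)\le e^{-U(b)} .$$

**Proof sketch.** We outline the argument here and give complete proofs in Appendix A.

**Step 1. Integrate out the leaves.** Given $b$, the weight of a forest contains the exponential of a maximum over a residual vector $r$. The gain from adding $T$ is governed by its score $|\Phi_T^\top r|$. We insert a convex barrier into the maximization so that every score is at most polylogarithmic, for fixed $L$ or for $m\ge Cn^2$.

**Step 2. Control the forest given $b$.** The interaction between two trees is close to the inner product of their effects on $r$. These inner products contribute a nonnegative square to the discrete Bochner identity. The errors have small row sums, giving a conditional Poincaré inequality.

**Step 3. Control the marginal of $b$.** Its curvature is an expected Hessian minus the covariance of $r$. Keeping the square from Step 2 shows that the covariance is strictly smaller than the expected Hessian.

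**Step 4. Remove the barrier.** If some tree has a large score, substituting it for a low-score member of the forest greatly increases the posterior weight. This bounds the contribution of the states affected by the barrier.

**Step 5. Return to the sampler.** Leaf updates, local proposals, and the cyclic scan each cost a polynomial factor. ∎

**Remark 3.1 (Scope).** These are worst-case statements. They require many more trees than the customary $m=200$, and the exponent in Theorem 1 grows with depth. They do not cover sampling an unknown noise variance, a parameter that the probit model does not have.

## 4 Matching lower bounds

### 4.1 Bounded depth: hardness below the linear scale

**Theorem 4 (Hardness).** Under Assumption 1, there is $c>0$ with the following property. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm samples within total variation distance $1/4$ of $\pi$ on all probit instances with $D=1$ and
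$$\frac{cn}{2\log n}\le m\le\frac{cn}{\log n}.$$
The same holds for $n^\theta/2\le m\le n^\theta$, for each fixed $\theta\in(0,1)$.

**Proof sketch.** We encode three-dimensional matching using columns of a Hadamard matrix. A forest can fit the labels only if its variables cover almost every element. The resulting likelihood advantage is $e^{\Omega(n)}$, while the prior cost is $e^{O(m\log n)}$. Appendix B.1 gives the reduction. ∎

### 4.2 Unrestricted depth: slow relaxation below the quadratic scale

**Theorem 5 (Slow relaxation).** Suppose Assumptions 1 and 3 hold, $D=\infty$, and $\theta\in(0,1/2)$. There is $c_\theta>0$ such that, for every sufficiently large power of two $n$, some probit dataset with $d\le\log_2n$ satisfies
$$n^{1+\theta}\le m\le n^{2-\theta}\quad\Longrightarrow\quad t_{\rm rel}\ge n^{c_\theta\log\log n}.$$

**Proof sketch.** The label is the parity of $d$ binary covariates. The posterior favors forests containing a tree of depth $d$, but shallower trees receive no help from the data. Appendix B.2 quantifies this bottleneck. ∎

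**Table 1.** Worst-case behavior for probit data.

| Depth | Number of trees | Conclusion | Result |
|---|---|---|---|
| Fixed | $m\gtrsim n\log^2(2nd)$ | Polynomial relaxation | Theorem 1 |
| $D=1$ | $m\approx cn/\log n$ | Sampling is NP-hard | Theorem 4 |
| Unrestricted | $m\gtrsim n^2$ | Polynomial relaxation | Theorem 2 |
| Unrestricted | $n^{1+\theta}\le m\le n^{2-\theta}$ | Superpolynomial relaxation | Theorem 5 |

## A Appendix: Upper bounds

### A.1 Conventions

Forests in this appendix may have fewer than $m$ trees. We write $x-j$ for deletion of tree $j$, and $\eta+_jT$ for insertion of $T$ in position $j$. The position is omitted when irrelevant. Put
$$\Sigma_x=I+\sum_jK_{T_j},\qquad p(x)=\prod_jp(T_j),\qquad p_{\min}=\min_Tp(T).$$
For a smooth convex $\Psi\ge0$, define
$$J_x(r)=b\cdot r-\tfrac12r^\top\Sigma_xr-\Psi(r),\qquad E^\Psi(x,b)=\max_rJ_x(r).$$
Let $r_x$ be the maximizer, and set
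$$W^\Psi(x,b)=p(x)(\det\Sigma_x)^{-1/2}e^{-E^\Psi(x,b)},\qquad h^\Psi(x,b)=\max_{T\in\mathcal T}|\Phi_T^\top r_x| .$$
We drop the superscript when $\Psi=0$. Thus $E=\frac12b^\top\Sigma_x^{-1}b$ and $W\le W^\Psi$.

Integrating $a$ out of (1) gives $W(x,b)$. With $w(x)=\int_\Omega W(x,b)\,db$ and $Z=\sum_{x\in\mathcal T^m}w(x)$, we have $\pi=w/Z$. For $g:\mathcal T^m\to\mathbb R$, define
$$\mathcal D(g)=\frac1Z\sum_{j=1}^m\sum_{\eta\in\mathcal T^{m-1}}w(\eta)\operatorname{Var}_{T\sim p}g(\eta+_jT).$$

Taking the constants in Theorems 1 and 2 large, we may assume that $m$ exceeds any fixed constant and that
$$\varepsilon\le1/100,\qquad E_*:=(R^2+2)n+6\log m\le m .$$

**Lemma A.1 (Moments of a convex potential).** Consider a probability density proportional to $e^{-U}$ on an affine space of dimension at most $N$, where $U$ is convex and attains its minimum. For $0<\lambda<1$,
$$\mathbb E e^{\lambda(U-\min U)}\le(1-\lambda)^{-N}.$$

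*Proof.* Translate so that $U(0)=\min U=0$. Integrate $e^{-(1-\lambda)U(z)}\le e^{-U((1-\lambda)z)}$ and change variables. ∎

Given $x$, the potential of $b$ is $E(x,\cdot)$ restricted to $\Omega$. Its minimum is at most $R^2n/2$. Taking $\lambda=1/2$ gives
$$\Pi(E>E_*\mid x)\le2^ne^{R^2n/4-E_*/2}\le m^{-3}.\tag{2}$$

### A.2 Changing one tree

In this subsection $b$ and $\Psi$ are arbitrary, and we suppress $b$.

**Lemma A.2 (One-tree estimates).** For every $\eta$ and $T$,
$$|r_{\eta+T}-r_\eta|\le\sqrt\varepsilon\,\min\{|\Phi_T^\top r_\eta|,|\Phi_T^\top r_{\eta+T}|\}.\tag{3}$$
Consequently $h^\Psi(\eta)$ and $h^\Psi(\eta+T)$ are within a factor $1+\varepsilon$ of each other. Moreover,
$$e^{(|\Phi_T^\top r_{\eta+T}|^2-\varepsilon)/2}\le\frac{W^\Psi(\eta+T)}{p(T)W^\Psi(\eta)}\le e^{|\Phi_T^\top r_\eta|^2/2}.\tag{4}$$

*Proof.* Put $z=r_{\eta+T}-r_\eta$. The optimality conditions give
$$\Sigma_\eta z+\nabla\Psi(r_\eta+z)-\nabla\Psi(r_\eta)=-K_Tr_{\eta+T}.$$
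The same identity holds with $\Sigma_{\eta+T}$ on the left and $-K_Tr_\eta$ on the right. Take inner products with $z$. Monotonicity of $\nabla\Psi$ and $\|\Phi_T\|_{\rm op}\le\sqrt\varepsilon$ give (3).

Evaluating each of $J_\eta$ and $J_{\eta+T}$ at the other's maximizer gives
$$\tfrac12|\Phi_T^\top r_{\eta+T}|^2\le E^\Psi(\eta)-E^\Psi(\eta+T)\le\tfrac12|\Phi_T^\top r_\eta|^2 .$$
Since $1\le\det\Sigma_{\eta+T}/\det\Sigma_\eta\le e^\varepsilon$, this proves (4). ∎

**Lemma A.3 (Forests with a large score).** For $\Lambda\ge1$, let $\mathcal A$ consist of the $x\in\mathcal T^m$ with $h^\Psi(x)>\sqrt\Lambda/32$ and $r_x^\top\Sigma_xr_x\le4m$. Then every $g$ satisfies
$$\sum_{\mathcal A}W^\Psi g^2\le\frac C{p_{\min}}\sum_{j,\eta}W^\Psi(\eta)\operatorname{Var}_{p}g(\eta+_j\cdot)+\frac{Cme^{-\Lambda/2200}}{p_{\min}}\sum_{\mathcal T^m}W^\Psi g^2 .$$

*Proof.* For $x\in\mathcal A$, we have $\sum_j|\Phi_{T_j}^\top r_x|^2\le4m$. Choose $j$ with $|\Phi_{T_j}^\top r_x|\le2$ and put $\eta=x-j$. By (3) and (4),
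$$W^\Psi(x)\le e^5p(T_j)W^\Psi(\eta).$$
Choose a tree $T$, depending only on $\eta$, that attains $h^\Psi(\eta)$. Put $x'=\eta+_jT$. Two applications of (3) give $|\Phi_T^\top r_{x'}|\ge h^\Psi(x)/(1+\varepsilon)^2\ge\sqrt\Lambda/33$. Hence (4) yields
$$W^\Psi(\eta)\le2p_{\min}^{-1}e^{-\Lambda/2200}W^\Psi(x').$$
Use $g(x)^2\le2(g(x)-g(x'))^2+2g(x')^2$ and group the terms by $(j,\eta)$. For the first term,
$$\sum_Sp(S)\bigl(g(\eta+_jS)-g(x')\bigr)^2\le(1+p_{\min}^{-1})\operatorname{Var}_pg(\eta+_j\cdot).$$
For the second, the factors $p(T_j)$ sum to at most one, and each $x'$ arises from at most $m$ pairs $(j,\eta)$. ∎

### A.3 Barriers

For $\Lambda\ge1$, a *$\Lambda$-barrier* is a finite sum $\Psi(r)=\sum_vc_ve^{v\cdot r}$, with $c_v>0$, $|v|\le1$, and $\Psi(0)\le1$, such that
$$\Psi(r)\le m^2\quad\Longrightarrow\quad\max_T|\Phi_T^\top r|^2\le\Lambda .$$
The inequality $J_x(r_x)\ge J_x(0)$ gives $\Psi(r_x)\le1+|b|^2/2$. Thus a $\Lambda$-barrier ensures
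$$h^\Psi(x,b)^2\le\Lambda\qquad\text{for all forests }x\text{ and all }|b|\le m.\tag{5}$$
We will need $\Lambda^2\varepsilon\le c_*$, where $c_*$ is a small absolute constant determined in Section A.4.

**Regime I (Theorems 1 and 3).** Each internal node contributes at least $\alpha n^{-\beta}/(nd)$ to $p(T)$, and each leaf contributes at least $1-\alpha$. Hence $|\mathcal T|\le p_{\min}^{-1}\le(2nd)^{CL}$. Set $\Lambda=C_1L\log(2ndm)$, with $C_1$ large enough that
$$5^L|\mathcal T|\le e^{\Lambda/100},\qquad mp_{\min}^{-1}e^{-\Lambda/2200}\le m^{-3}.\tag{6}$$
For each $T$, take a $1/2$-net $\mathcal N_T$ of the unit sphere in its leaf space, with at most $5^L$ points. Define
$$\Psi(r)=e^{-\Lambda/4}\sum_T\sum_{u\in\mathcal N_T}\exp\bigl(\sqrt\Lambda\,u\cdot\Phi_T^\top r\bigr).$$
The hypothesis of Theorem 1, with a large enough constant, gives $\Lambda^2\varepsilon\le c_*$. In particular, the vectors $v=\sqrt\Lambda\,\Phi_Tu$ have norm at most one. If $\Psi(r)\le m^2$, then $\frac12\sqrt\Lambda|\Phi_T^\top r|\le\Lambda/4+2\log m\le\Lambda/2$. Also,
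$$\max_T|\Phi_T^\top r|\le\sqrt\Lambda/8\quad\Longrightarrow\quad\Psi(r)\le e^{-\Lambda/10}.\tag{7}$$
So $\Psi$ is a $\Lambda$-barrier.

**Regime II (Theorem 2).** Set
$$\Lambda=(32\log m)^2,\qquad \Psi(r)=\tfrac12\prod_{i=1}^n\cosh(\sqrt\varepsilon\,r_i).$$
For $m\ge Cn^2$, we have $\Lambda^2\varepsilon\le c_*$ and $8\varepsilon E_*\le1$. The exponents $v\in\{\pm\sqrt\varepsilon\}^n$ have $|v|^2=n\varepsilon\le1$. Concavity of $u\mapsto\log\cosh\sqrt u$ gives $\Psi(r)\ge\frac12\cosh(\sqrt\varepsilon|r|)$. Thus $\Psi(r)\le m^2$ implies $\sqrt\varepsilon|r|\le\log(4m^2)\le\sqrt\Lambda$, and $\Psi$ is a $\Lambda$-barrier.

Finally, $|\Sigma_x^{-1}b|^2\le2E$ and $\Psi(r)\le\frac12e^{\varepsilon|r|^2/2}$ give
$$E(x,b)\le4E_*\quad\Longrightarrow\quad h(x,b)\le1\ \text{ and }\ \Psi(\Sigma_x^{-1}b)\le1.\tag{8}$$

### A.4 A discrete Brascamp–Lieb inequality

Fix a $\Lambda$-barrier with $\Lambda^2\varepsilon\le c_*$, and fix $|b|\le m$. Expectations in this subsection use the law proportional to $W^\Psi(\cdot,b)$ on $\mathcal T^m$, and constants are absolute. For $j\ne k$, define
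$$M_{jk}(x)=\frac{W^\Psi(x-j)\,W^\Psi(x-k)}{W^\Psi(x)\,W^\Psi(x-j-k)}-1 .$$
For a given $x$, abbreviate $\Phi_j=\Phi_{T_j}$ and $K_j=K_{T_j}$, and put
$$\psi_v=c_ve^{v\cdot r_x},\qquad H=\Sigma_x+\sum_v\psi_vvv^\top,\qquad z_j=r_{x-j}-r_x .$$
Write $\langle z,z'\rangle_H=z^\top Hz'$. Since $H\succeq I$, we have $|z|\le\|z\|_H$.

**Lemma A.4 (Interactions between trees).** For all $x\in\mathcal T^m$, $t\in\mathbb R^m$, and $j$,
$$\Bigl\|\sum_kt_kz_k\Bigr\|_H^2\le4\Lambda|t|^2,\tag{9}$$
$$\sum_{k\ne j}\Bigl(|M_{jk}-\langle z_j,z_k\rangle_H|+M_{jk}^2\Bigr)\le C\Lambda^2\varepsilon.\tag{10}$$

*Proof.* Let $\varphi(u)=e^u-1-u$, so $0\le\varphi(u)\le u^2$ for $|u|\le1$. Subtracting the optimality conditions for $x$ and $x-j$ gives
$$\Sigma_xz_j+\sum_v\psi_v(e^{v\cdot z_j}-1)v=K_jr_{x-j}.\tag{11}$$
By (3) and (5), $|z_j|\le\sqrt{\Lambda\varepsilon}\le1/4$. Pairing (11) with $z_j$, and using $u(e^u-1)\ge u^2/2$ on $[-1,1]$, gives
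$$\|z_j\|_H^2\le2\Lambda\varepsilon.\tag{12}$$

**Linear combinations.** Let $\Theta$ be the maximum of $\|\sum_kt_kz_k\|_H$ over unit vectors $t$, attained at $z=\sum_kt_kz_k$. By duality, $\sum_k(u\cdot z_k)^2\le\Theta^2|u|^2$ for every $u$. Equation (11) gives
$$\Theta^2=\sum_kt_k\,z^\top K_kr_{x-k}-\sum_v\psi_v(v\cdot z)\sum_kt_k\varphi(v\cdot z_k).$$
By (5), the first sum is at most $\sqrt\Lambda(\sum_k|\Phi_k^\top z|^2)^{1/2}\le\sqrt\Lambda\,\Theta$. Two applications of Cauchy–Schwarz bound the absolute value of the second by
$$\Theta\Bigl[\sum_v\psi_v\Bigl(\sum_kt_k^2(v\cdot z_k)^2\Bigr)\Bigl(\sum_k(v\cdot z_k)^2\Bigr)\Bigr]^{1/2}\le\Theta^2\sqrt{2\Lambda\varepsilon}\le\frac{\Theta^2}2 .$$
Hence $\Theta\le2\sqrt\Lambda$, proving (9).

**Energy interaction.** Fix $k\ne j$. Put $A_v=v\cdot z_j$, $B_v=v\cdot z_k$, and
$$\omega_{jk}=|\Phi_j^\top z_k|^2+|\Phi_k^\top z_j|^2+\sum_v\psi_vA_v^2B_v^2 .$$
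The duality bound, (9), and (12) give
$$\sum_k\omega_{jk}\le4\Lambda\varepsilon+2\Lambda\varepsilon+8\Lambda^2\varepsilon,\qquad\sum_k\langle z_j,z_k\rangle_H^2\le8\Lambda^2\varepsilon.\tag{13}$$

Consider the trial point $\bar r=r_x+z_j+z_k$. The optimality conditions for $x$, $x-j$, and $x-k$ imply
$$\nabla J_{x-j-k}(\bar r)=K_jz_k+K_kz_j-\sum_v\psi_v(e^{A_v}-1)(e^{B_v}-1)v .$$
Its squared $H^{-1}$-norm is at most $C\omega_{jk}$, because $\|\sum_v\psi_vs_vv\|_{H^{-1}}^2\le\sum_v\psi_vs_v^2$ for any scalars $s_v$.

By (3) and (5), both $\bar r$ and $r_{x-j-k}$ lie within distance $1/2$ of $r_x$. On the segment between them, each term of $\Psi$ is therefore at least half its value at $r_x$. Also $\Sigma_{x-j-k}\succeq\Sigma_x/2$. Thus $-\nabla^2J_{x-j-k}\succeq H/2$ on this segment, and
$$0\le E^\Psi(x-j-k)-J_{x-j-k}(\bar r)\le C\omega_{jk}.$$
Direct expansion, followed by substitution of (11), gives
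$$\begin{aligned}
&J_{x-j-k}(\bar r)-E^\Psi(x-j)-E^\Psi(x-k)+E^\Psi(x)\\
&\quad=-z_j^\top\Sigma_xz_k-\sum_v\psi_v(e^{A_v}-1)(e^{B_v}-1)+z_k^\top K_jr_{x-j}+z_j^\top K_kr_{x-k}\\
&\qquad+\tfrac12|\Phi_j^\top z_k|^2+\tfrac12|\Phi_k^\top z_j|^2\\
&\quad=\langle z_j,z_k\rangle_H-\sum_v\psi_v\varphi(A_v)\varphi(B_v)+\tfrac12|\Phi_j^\top z_k|^2+\tfrac12|\Phi_k^\top z_j|^2 .
\end{aligned}$$
The mixed difference of $E^\Psi$ is therefore $\langle z_j,z_k\rangle_H+O(\omega_{jk})$.

**Determinant interaction.** Put $G_{jk}=\Phi_j^\top\Sigma_x^{-1}\Phi_k$, whose operator norm is at most $\varepsilon$. By the Schur complement formula, the mixed difference of $\log\det\Sigma$ is $\log\det(I-N^\top N)$, where
$$N=(I-G_{jj})^{-1/2}G_{jk}(I-G_{kk})^{-1/2}.$$
Its absolute value is at most $2\|G_{jk}\|_F^2$, and
$$\sum_k\|G_{jk}\|_F^2=\operatorname{tr}\bigl(\Phi_j^\top\Sigma_x^{-1}(\Sigma_x-I)\Sigma_x^{-1}\Phi_j\bigr)\le\varepsilon .$$

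The prior factors cancel in $M_{jk}$. We have thus shown
$$\log(1+M_{jk})=\langle z_j,z_k\rangle_H+O(\omega_{jk}+\|G_{jk}\|_F^2).$$
The right side is small when $c_*$ is small. Exponentiating and using (13) proves (10). ∎

For a function $f$ of the forest, set $q_j=f-\mathbb E[f\mid x-j]$ and $\mathcal Lf=\sum_jq_j$. The operator $\mathcal L$ is a sum of orthogonal projections. Its kernel consists of the constants, and $\mathbb E[f\mathcal Lf]=\mathbb E|q|^2$.

**Lemma A.5 (Bochner inequality).** For every $f$,
$$\mathbb E(\mathcal Lf)^2\ge\mathbb E\Bigl[\tfrac12|q|^2+\Bigl\|\sum_jq_jz_j\Bigr\|_H^2\Bigr].$$

*Proof.* Fix $j\ne k$ and condition on $\zeta=x-j-k$. Denote the two remaining trees by $S=T_j$ and $T=T_k$. Define
$$g_1(S)=\mathbb E[f\mid S]-\kappa,\qquad g_2(T)=\mathbb E[f\mid T]-\kappa,\qquad u=f-g_1-g_2-\kappa,$$
where $\kappa$ is chosen so that $\sum_SW^\Psi(\zeta+S)g_1(S)=0$.

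Then $q_j=u+g_1$ and $q_k=u+g_2$. Since $\mathbb E[q_jg_2]=\mathbb E[q_kg_1]=0$,
$$\mathbb E[q_jq_k]=\mathbb Eu^2-\mathbb E[g_1g_2].$$
Multiplying the conditional law by $1+M_{jk}$ gives a multiple of the product $W^\Psi(\zeta+S)W^\Psi(\zeta+T)$. Hence $\mathbb E[(1+M_{jk})g_1g_2]=0$. Substituting $g_1g_2=(q_j-u)(q_k-u)$ yields
$$\begin{aligned}
\mathbb E[q_jq_k]&=\mathbb E\bigl[(1+M_{jk})u^2-M_{jk}u(q_j+q_k)+M_{jk}q_jq_k\bigr]\\
&\ge\mathbb E\bigl[M_{jk}q_jq_k-M_{jk}^2(q_j^2+q_k^2)\bigr].
\end{aligned}$$
Here we minimized over $u$ and used $|M_{jk}|\le1/2$, which follows from (10).

Average over $\zeta$ and sum over ordered pairs. Use (10) to replace $M_{jk}$ by $\langle z_j,z_k\rangle_H$, and (12) to add the diagonal terms. This gives
$$\mathbb E(\mathcal Lf)^2\ge\mathbb E\Bigl[(1-C\Lambda^2\varepsilon)|q|^2+\Bigl\|\sum_jq_jz_j\Bigr\|_H^2\Bigr].$$
Choose $c_*\le1/(2C)$. ∎

**Proposition A.6 (Conditional variance bounds).** We have
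$$\operatorname{Var}f\le2\sum_j\mathbb E\operatorname{Var}(f\mid x-j),\qquad \operatorname{Cov}(r_x)\preceq\frac{8\Lambda}{1+8\Lambda}\,\mathbb EH^{-1}.$$

*Proof.* Lemma A.5 gives $\mathcal L^2\succeq\mathcal L/2$, which proves the first bound.

For the second, fix $s\in\mathbb R^n$ and solve $\mathcal Lf=s\cdot r_x-\mathbb E[s\cdot r_x]$. Put $z=\sum_jq_jz_j$. Since $q_j$ is orthogonal to all functions of $x-j$,
$$\operatorname{Var}(s\cdot r_x)=\sum_j\mathbb E\bigl[q_j\,s\cdot(r_x-r_{x-j})\bigr]=-\mathbb E[s\cdot z].$$
The same variance equals $\mathbb E(\mathcal Lf)^2$. Lemma A.5 and (9) therefore give
$$\operatorname{Var}(s\cdot r_x)=-2\mathbb E[s\cdot z]-\mathbb E(\mathcal Lf)^2\le\mathbb E\Bigl[-2s\cdot z-\Bigl(1+\frac1{8\Lambda}\Bigr)\|z\|_H^2\Bigr].$$
Completing the square in $z$ proves the claim. ∎

### A.5 The latent marginal

Let $U(b)=-\log\sum_{x\in\mathcal T^m}W^\Psi(x,b)$ and $S(b)=\mathbb E[H^{-1}\mid b]$. Since $\nabla_bE^\Psi=r_x$ and $\nabla_b^2E^\Psi=H^{-1}$, Proposition A.6 gives
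$$\nabla^2U=S-\operatorname{Cov}(r_x\mid b)\succeq\frac{S}{9\Lambda}\qquad(|b|\le m).\tag{14}$$

We use the following form of the Brascamp–Lieb inequality (Brascamp and Lieb, 1976; Kolesnikov and Milman, 2017). For a density proportional to $e^{-U}$ on a convex set, with $\nabla^2U\succ0$, every Lipschitz $g$ satisfies
$$\operatorname{Var}g\le\mathbb E\sup_s\frac{(\partial_sg)^2}{s^\top\nabla^2U\,s}.$$
The supremum is over nonzero directions parallel to the set. Similarly, write $|\nabla_bf|_H^2=\sup_s(\partial_sf)^2/(s^\top H^{-1}s)$, with $s$ parallel to $\Omega$. This is zero if $\Omega$ is a point.

**Proposition A.7 (Joint Poincaré inequality).** Under the law proportional to $W^\Psi$ on $\mathcal T^m\times(\Omega\cap\{|b|\le m\})$, every $f$ that is Lipschitz in $b$ satisfies
$$\operatorname{Var}f\le40\Lambda\,\mathbb E\Bigl[\sum_j\operatorname{Var}(f\mid x-j,b)+|\nabla_bf|_H^2\Bigr].$$

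*Proof.* For $\bar f=\mathbb E[f\mid b]$,
$$\partial_s\bar f=\mathbb E[\partial_sf\mid b]-\operatorname{Cov}(f,s\cdot r_x\mid b).$$
Cauchy–Schwarz and $\operatorname{Cov}(r_x\mid b)\preceq S$ give
$$(\partial_s\bar f)^2\le2\,s^\top Ss\,\bigl(\mathbb E[|\nabla_bf|_H^2\mid b]+\operatorname{Var}(f\mid b)\bigr).$$
By (14) and Brascamp–Lieb, $\operatorname{Var}\bar f\le18\Lambda\,\mathbb E[|\nabla_bf|_H^2+\operatorname{Var}(f\mid b)]$. Add $\mathbb E\operatorname{Var}(f\mid b)$ and apply the first bound of Proposition A.6. ∎

*Proof of Theorem 3.* Use the barrier of Regime I. By (14) and $W\le W^\Psi$, it suffices to prove $\sum_xW\ge(1-1/m)\sum_xW^\Psi$ for $|b|^2\le m$.

Convexity gives $r\cdot\nabla\Psi(r)\ge-\Psi(0)\ge-1$. Optimality then gives $r_x^\top\Sigma_xr_x\le b\cdot r_x+1$, so $r_x^\top\Sigma_xr_x\le m+2$. Apply Lemma A.3 with $g=1$. By (6), the forests with $h^\Psi>\sqrt\Lambda/32$ carry at most a fraction $Cm^{-3}$ of $\sum_xW^\Psi$.

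For every other forest, (7) gives $|\nabla\Psi(r_x)|\le\Psi(r_x)\le\delta:=e^{-\Lambda/10}$. The function $J_x+\Psi$ is $1$-strongly concave, has maximum $E$, and has gradient $\nabla\Psi(r_x)$ at $r_x$. Hence $E\le E^\Psi+\delta+\delta^2/2$, and $W\ge e^{-2\delta}W^\Psi$. Since $\delta\le m^{-3}$, the result follows. ∎

### A.6 Removing the barrier

**Proposition A.8 (Poincaré inequality for forests).** Every $g:\mathcal T^m\to\mathbb R$ satisfies $\operatorname{Var}_\pi g\le A\,\mathcal D(g)$, where $A=(2ndm)^{CL}$ in Regime I and $A=C\log^2m$ in Regime II.

*Proof.* Integrals below include summation over $x\in\mathcal T^m$. Using the quantities without a barrier, define subsets of $\mathcal T^m\times\Omega$ by
$$\mathcal G=\{h\le\sqrt\Lambda/8,\ E\le4E_*\},\qquad\mathcal B=\{h>\sqrt\Lambda/32\}\cup\{E>E_*\}.$$

**Comparison on $\mathcal G$.** On this set, $|b|^2\le8E_*(1+m\varepsilon)\le m^2$. By (7) or (8), $\Psi(\Sigma_x^{-1}b)\le1$. The vector $\Sigma_x^{-1}b$ maximizes $J_x+\Psi$, so comparison with it gives $E^\Psi\ge E-1$ and $\Psi(r_x)\le1$. Therefore
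$$W\le W^\Psi\le eW,\qquad H\preceq\Sigma_x+I\preceq2\Sigma_x\qquad\text{on }\mathcal G.\tag{15}$$

**Cutoff.** Let $\chi_0$ equal one on $[0,1/2]$, vanish on $[1,\infty)$, and be linear in between. Put
$$\chi=\chi_0(8h/\sqrt\Lambda)\,\chi_0(E/(4E_*)).$$
Then $\chi=0$ outside $\mathcal G$ and $\chi=1$ outside $\mathcal B$. Almost everywhere,
$$(\partial_sh)^2\le\varepsilon\,s^\top\Sigma_x^{-1}s,\qquad(\partial_sE)^2\le2E\,s^\top\Sigma_x^{-1}s .$$
Together with (15), this gives $|\nabla_b\chi|_H^2\le C\mathbf 1_{\mathcal G\cap\mathcal B}$.

Subtract a constant from $g$ so that $\int_{\chi=1}Wg=0$. Apply Proposition A.7 to $f=\chi g$ and multiply by the normalizing constant of its measure. By (15), the left side is at least $\int_{\chi=1}Wg^2$. The gradient term contributes at most $C\Lambda\int_{\mathcal B}Wg^2$.

For the remaining terms, fix $(j,\eta,b)$ and consider the states $(\eta+_jT,b)$ as $T$ varies. Their unnormalized conditional variance is $\min_\kappa\sum_TW^\Psi(\chi g-\kappa)^2$. There are two cases.

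- If $\chi=1$ at all these states, then Lemma A.2 and (15) bound this by $e^{1+h_*^2}W(\eta,b)\operatorname{Var}_pg(\eta+_j\cdot)$, where $h_*=\sup_{\mathcal G}h$.
- Otherwise all these states belong to $\mathcal B$. Indeed, $h$ and $E$ vary among them by a factor at most $(1+\varepsilon)^2<2$, by Lemma A.2 and $\Sigma_\eta\preceq\Sigma_{\eta+T}\preceq(1+\varepsilon)\Sigma_\eta$. Taking $\kappa=0$ gives the bound $e\sum_TWg^2\mathbf 1_{\mathcal B}$.

Summing these estimates and using $\{\chi<1\}\subset\mathcal B$, we obtain
$$\int Wg^2\le C\Lambda e^{h_*^2}Z\,\mathcal D(g)+C\Lambda m\int_{\mathcal B}Wg^2.\tag{16}$$

**Contribution of $\mathcal B$.** Since $g$ depends only on $x$, (2) bounds the contribution of $\{E>E_*\}$ by $m^{-3}\int Wg^2$. In Regime II, (8) shows that this is all of $\mathcal B$, and that $h_*\le1$.

In Regime I, $h_*^2\le\Lambda$. Apply Lemma A.3 with $\Psi=0$ for each $b$, noting that then $r_x^\top\Sigma_xr_x=2E\le2m$ on $\{E\le E_*\}$. Integration and (6) give
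$$\int_{\mathcal B}Wg^2\le Cp_{\min}^{-1}Z\,\mathcal D(g)+Cm^{-3}\int Wg^2 .$$

In both regimes $\Lambda\le m$, because $\Lambda^2\varepsilon\le c_*$ and $m$ is large. The coefficient of $\int Wg^2$ on the right of (16) is therefore at most $C/m\le1/2$. Absorbing this term proves the proposition. ∎

### A.7 From forests to the sampler

Write $\mathcal E_j(f)=\langle f,(I-P_j)f\rangle_\Pi$ and $\mathcal E=\sum_{j=0}^m\mathcal E_j$. Expectations now refer to $\Pi$. In particular, $\mathcal E_0(f)=\mathbb E\operatorname{Var}(f\mid x,a)$.

Fix $j\ge1$ and $\eta=x-j$. Let $\lambda_\eta(da_{-j},db)$ be the unnormalized measure (1) with tree $j$ deleted. Its mass is $w(\eta)$. Integrating out $a_j$ in $\Pi$ gives $Z^{-1}p(T)\ell_T\lambda_\eta$, where
$$\ell_T=\int\exp\bigl((b-F_\eta)\cdot\Phi_Ta_j-\tfrac12|\Phi_Ta_j|^2\bigr)\gamma(da_j)\ge e^{-\varepsilon/2}\ge\tfrac12 .$$
Here $F_\eta$ is the fit of the other trees, and the bound is Jensen's inequality. Put
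$$f_T=\mathbb E[f\mid\eta+_jT,a_{-j},b],\qquad\kappa(T,T')=\min\{p(T)Q(T,T'),\,p(T')Q(T',T)\}.$$
The Metropolis–Hastings rule and the bound on $\ell_T$ give
$$\mathcal E_j(f)\ge\mathbb E\operatorname{Var}(f\mid x,a_{-j},b)+\frac1{4Z}\sum_\eta\int\sum_{T,T'}\kappa(T,T')(f_T-f_{T'})^2\,d\lambda_\eta.\tag{17}$$

**Lemma A.9 (Continuous variables).** $\mathbb E\operatorname{Var}(f\mid x)\le Cn\,\mathcal E(f)$.

*Proof.* Condition on $x$ throughout. Given $b$, the vector $a$ is Gaussian. Its precision matrix is at least $I$, and its diagonal blocks are at most $(1+\varepsilon)I$. Thus (Amit, 1996)
$$\operatorname{Var}(f\mid b)\le(1+\varepsilon)\sum_j\mathbb E[\operatorname{Var}(f\mid a_{-j},b)\mid b].\tag{18}$$
To verify this, note that it follows directly from the two matrix bounds when $f$ is linear. If conditioning on $a_{-j}$ acts by the projection $R_j$ on centered linear functions, it acts by $R_j^{\otimes k}\preceq R_j\otimes I$ on the $k$th Gaussian chaos. The inequality therefore extends to every chaos.

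Next let $g=\mathbb E[f\mid a]$. We have $\nabla_b\mathbb E[g\mid b]=\operatorname{Cov}(g,F\mid b)$ and $\operatorname{Cov}(F\mid b)=I-\Sigma_x^{-1}\preceq I$. The potential of $b$ has Hessian $\Sigma_x^{-1}\succeq(1+\tau^2n)^{-1}I$. Brascamp–Lieb gives
$$\operatorname{Var}g\le(2+\tau^2n)\,\mathbb E\operatorname{Var}(g\mid b)\le2(2+\tau^2n)\,\mathbb E[\operatorname{Var}(f\mid b)+\operatorname{Var}(f\mid a)].$$
Use $\operatorname{Var}f=\operatorname{Var}g+\mathbb E\operatorname{Var}(f\mid a)$, average over $x$, and apply (18) and (17). ∎

**Lemma A.10 (Local moves under the prior).** For every $g:\mathcal T\to\mathbb R$,
$$\operatorname{Var}_pg\le Cn^2\sum_{T,T'}\kappa(T,T')(g(T)-g(T'))^2 .$$

*Proof.* For a tree $T$ with a split, let $T^-$ be obtained by pruning its last internal node $u$ in depth-first preorder. Both children of $u$ are leaves. If $\rho$ is the prior probability of the rule at $u$, then $p(T)\le\rho\,p(T^-)/(1-\alpha)$. Assumption 3 gives
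$$\kappa(T,T^-)\ge c_0(1-\alpha)p(T)/n .$$

Repeated pruning joins each tree to the unsplit tree in at most $n$ steps. A path passes through $T$ only if its initial tree agrees with $T$ at all nodes up to $u$ in preorder. At each depth, at most two leaves of $T$ come after $u$. The prior mass of these initial trees is therefore at most
$$p(T)\prod_{t\ge1}\bigl(1-\alpha(1+t)^{-\beta}\bigr)^{-2}\le Cp(T),$$
because $\beta>1$. Cauchy–Schwarz along the paths gives $\operatorname{Var}_pg\le Cn\sum_Tp(T)(g(T)-g(T^-))^2$, which proves the lemma. ∎

*Proof of Theorems 1 and 2.* Let $g=\mathbb E[f\mid x]$. For each $(j,\eta,a_{-j},b)$,
$$\operatorname{Var}_pg(\eta+_j\cdot)\le2\operatorname{Var}_{T\sim p}f_T+2\sum_Tp(T)\bigl(f_T-g(\eta+_jT)\bigr)^2 .$$
Integrate against $\lambda_\eta/Z$ and sum over $j,\eta$. Lemma A.10 and (17) control the first term, and $\ell_T\ge1/2$ controls the second. Thus
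$$\mathcal D(g)\le Cn^2\mathcal E(f)+4m\,\mathbb E\operatorname{Var}(f\mid x).$$
Since $m\ge n$, Lemma A.9 and Proposition A.8 yield
$$\operatorname{Var}_\Pi f\le CAnm\,\mathcal E(f).\tag{19}$$

It remains to compare with a cyclic scan; see Chlebicka et al. (2025) for related comparisons. Let $f$ have mean zero, and put
$$f_{-1}=f,\qquad f_j=P_jf_{j-1},\qquad s=\sum_{j=0}^m\mathcal E_j(f_{j-1}).$$
Then $f_m=P^*f$. The holding probability gives $P_j\succeq-(1-2c_0)I$, so
$$\|f\|^2-\|f_m\|^2\ge2c_0s .$$
Also $\|f_j-f_{j-1}\|^2\le2\mathcal E_j(f_{j-1})$, whence $\|f-f_{j-1}\|^2\le2ms$. Therefore
$$\mathcal E(f)\le\sum_{j=0}^m\bigl(2\mathcal E_j(f_{j-1})+4\|f-f_{j-1}\|^2\bigr)\le Cm^2s .$$
Combining these bounds with (19) gives $1-\|P\|^2\ge(CAnm^3)^{-1}$. Substituting the two values of $A$ proves both theorems. ∎

## B Appendix: Lower bounds

Let $\ell(u)=-\log\Pr\{N(0,1)\le u\}$. It satisfies $\ell'(0)<0$, $0<\ell''<1$, and $\ell''(u)\to1$ as $u\to-\infty$. The probit likelihood is $e^{-V(F)}$, where $V(F)=\sum_i\ell(y_iF_i)$.

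### B.1 Proof of Theorem 4

An instance of three-dimensional matching consists of triples in $[m]^3$, viewed as subsets of the $3m$ elements $(i,k)\in[3]\times[m]$. For some absolute $\delta>0$, it is NP-hard to distinguish instances with $m$ disjoint triples from those with at most $(1-\delta)m$ disjoint triples (Petrank, 1994). Adding isolated triples and dividing $\delta$ by four, we may assume $m=4^l$.

**Construction.** Let $\Gamma=(\mathbf 1\mathbf 1^\top-2I_4)^{\otimes l}$. This $m\times m$ matrix has entries $\pm1$, orthogonal columns, and all row sums equal to $\sqrt m$.

Take $n$ divisible by $24m$. The design points are $(\omega,i,s)\in[m]\times[3]\times\{\pm1\}$, each repeated $n/(6m)$ times. Three quarters of the copies have label $s$, and the rest have label $-s$. Define vectors in $\mathbb R^n$ by
$$v_{i,k}(\omega,i',s)=\mathbf 1\{i'=i\}\,s\,\Gamma_{\omega k}.$$
They are mutually orthogonal, are orthogonal to constants, and have squared norm $n/3$. The vector $\mathbf s$ of signs $s$ equals $m^{-1/2}\sum_{i,k}v_{i,k}$.

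For each triple $(k_1,k_2,k_3)$, include the covariate $v_{1,k_1}+v_{2,k_2}+v_{3,k_3}$. It takes values $\pm1$, and $d\le m^3$. Use $m$ trees with $D=1$.

**Likelihood.** The function $\frac34\ell(u)+\frac14\ell(-u)$ has second derivative between a positive constant and $1$. Its minimizer $u_*$ is positive. Since $F$ is constant across copies of a design point, there is $V_*$ such that
$$c|F-u_*\mathbf s|^2\le V(F)-V_*\le\tfrac12|F-u_*\mathbf s|^2.\tag{20}$$

Call a forest *deficient* if the triples on which it splits leave at least $\delta m$ elements uncovered. Its fit is orthogonal to $v_{i,k}$ for each uncovered element. Hence $|F-u_*\mathbf s|^2\ge u_*^2\delta n/3$, and its marginal likelihood is at most $e^{-V_*-cn}$.

Suppose a perfect matching exists. A forest that splits on its $m$ triples has prior probability $(\alpha/d)^m$. It attains $F=u_*\mathbf s$ at a leaf vector $a_*$ with entries $\pm u_*/\tau$. The law $N(a_*,n^{-1}I_{2m})$ has relative entropy $O(m\log n)$ with respect to the leaf prior. Under this law, $\mathbb E|F-u_*\mathbf s|^2=\tau^2$. Jensen's inequality and (20) show that the marginal likelihood is at least $e^{-V_*-Cm\log n}$. Consequently,
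$$\pi(\text{deficient})\le e^{-cn+Cm\log n}\le\tfrac14$$
when $n$ is large and $m\log n/n$ is below a suitable constant.

**Reduction.** List the trees of any forest in order. The number that cover fewer than three new elements is at most the number of uncovered elements. Thus a forest that is not deficient contains more than $(1-\delta)m$ disjoint triples.

Run the assumed sampler and accept if its output is not deficient. This accepts with probability at least $1/2$ when a perfect matching exists, and never accepts in the other case. Finally, take $n$ to be the least multiple of $24m$ for which the upper bound on $m$ in the theorem holds. For large $m$, the lower bound also holds, and $n$ is polynomial in $m$. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

### B.2 Proof of Theorem 5

Put $d=\lfloor(\theta/3)\log_2n\rfloor$ and $N=2^d$. Repeat each point of $\{\pm1\}^d$ exactly $n/N$ times, and label it by the product of its coordinates. In the stated range of $m$,
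$$\varepsilon N\le\tau^2n^{-2\theta/3},\qquad n\varepsilon/N\ge\tau^2n^{2\theta/3}.\tag{21}$$
Call a tree *shallow* if its depth is less than $d$. Each of its leaves has a free coordinate, so $\Phi_T^\top y=0$. Since $\nabla V(0)=\ell'(0)y$, we also have $\Phi_T^\top\nabla V(0)=0$.

**Adding a tree to a shallow forest.** Let $\eta$ consist of $m-1$ shallow trees, and let $\mathbb E_\eta$ denote posterior expectation of its fit $F$. This law is supported on a subspace of dimension at most $N$. Its potential is $V(F)-V(0)$ plus a nonnegative quadratic form, and both are minimized at zero on that subspace. Lemma A.1 gives, for large $n$,
$$\mathbb E_\eta e^{\varepsilon(V(F)-V(0))}\le(1-\varepsilon)^{-N}\le2.\tag{22}$$
Because $V$ is convex with Hessian at most $I$, and $\nabla V(0)\cdot F=0$,
$$|\nabla V(F)-\nabla V(0)|^2\le2(V(F)-V(0)).\tag{23}$$

For any tree $T$, define
$$\rho_\eta(T)=\frac{w(\eta+T)}{p(T)w(\eta)}=\mathbb E_\eta\int e^{V(F)-V(F+\Phi_Ta)}\gamma(da).$$
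Convexity gives $\rho_\eta(T)\le\mathbb E_\eta e^{|\Phi_T^\top\nabla V(F)|^2/2}$. For shallow $T$, this is at most $2$ by (22) and (23).

For every $T$, the upper Hessian bound, Jensen's inequality in $F$, and Gaussian integration give
$$\rho_\eta(T)\ge\exp\Bigl(\frac{|\Phi_T^\top\mathbb E_\eta\nabla V(F)|^2}{2(1+\varepsilon)}-\frac\varepsilon2\Bigr).\tag{24}$$
In particular, $1/2\le\rho_\eta(T)\le2$ for shallow $T$.

**Mass of the shallow forests.** Let $\mathcal S$ be the event that all trees are shallow, and let $T_*$ be a complete tree of depth $d$. Then
$$p(T_*)\ge(\alpha d^{-\beta-1})^N,\qquad|\Phi_{T_*}^\top y|^2=n\varepsilon/N .$$
By (22) and (23), $|\Phi_{T_*}^\top(\mathbb E_\eta\nabla V(F)-\nabla V(0))|^2\le2\log2$. Equations (21) and (24) now give
$$p(T_*)\rho_\eta(T_*)\ge\exp\bigl(cn^{2\theta/3}-Cn^{\theta/3}\log n\bigr)\ge2 .$$
The sum of $p(T)\rho_\eta(T)$ over shallow $T$ is at most $2$. Taking $\eta=x-1$ and summing over shallow $\eta$ shows that $\Pi(\mathcal S)\le1/2$.

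**Probability of leaving.** Conditional on $\mathcal S$ and the other trees, each tree has law at most $Cp$, because the unsplit tree has prior probability $1-\alpha$. The prior probability of reaching depth $d-1$ is at most the expected number of nodes at that depth, which is at most $2^d((d-1)!)^{-\beta}$.

A sweep updates each tree once. It can therefore leave $\mathcal S$ only if some tree initially has depth $d-1$. Testing with $\mathbf 1_{\mathcal S}-\Pi(\mathcal S)$ gives
$$1-\|P\|\le\frac{\langle\mathbf 1_{\mathcal S},(I-P)\mathbf 1_{\mathcal S}\rangle_\Pi}{\Pi(\mathcal S)(1-\Pi(\mathcal S))}\le\frac{Cm2^d}{((d-1)!)^\beta}\le n^{-c_\theta\log\log n}.$$
This proves the theorem. ∎
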